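# Greedy Learning to Optimize with Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fahy, Golbabaee and Ehrhardt learn the preconditioners of a heavy-ball method one iteration at a time. They prove convergence on unseen functions when the regularization weights stay bounded away from zero, a condition that drives the learned method back to gradient descent. We extend their theorem to vanishing weights. For general training data, its conclusion holds if and only if the smaller of the two weights is not summable. Our main result concerns weights proportional to $r^{2t}$, self-adjoint linear parametrizations without momentum, and analytic convex training functions. We prove that the learned parameters converge. For almost every initialization and enough training data, the limit is the parameter closest to gradient descent that has convergence factor at most $r$. The learned algorithm then converges on a class of unseen nonconvex functions. On unseen strongly convex functions, its rate can be made arbitrarily close to that of the best fixed preconditioner in the family. For least-squares problems with a common Hessian and $d$ parameters, $d+1$ training problems suffice in every dimension. For almost every Hessian $\sqrt{8d}$ suffice, and this order is optimal.

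## 1. Introduction

This paper concerns the minimization problem
$$\min_{x\in\mathcal X}f(x),$$
where $\mathcal X$ is a finite-dimensional Hilbert space and $f$ is smooth and has a minimizer. Applications often require solving many related instances. In imaging, for example, $f(x)=\frac12\|Ax-y\|^2+\mathcal S(x)$, and only the observation $y$ changes. Learning to optimize (L2O) uses some of these instances to tune an algorithm for the rest.

**The greedy method.** Fahy, Golbabaee and Ehrhardt [1] learn linear operators $G_t,H_t$ in the update
$$x^{t+1}=x^t-G_t\nabla f(x^t)+H_t(x^t-x^{t-1}).$$
Each pair is trained on the average objective after one step. Two penalties, with weights $\lambda_t$ and $\mu_t$, pull it towards gradient descent with step size $1/L_{\rm train}$. The operators are frozen after a final training iteration $T$. The main theorem [1, Theorem 4.7] assumes
$$\liminf_{t\to\infty}\lambda_t>0,\qquad \liminf_{t\to\infty}\mu_t>0. \tag{1.1}$$
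For each $L<2L_{\rm train}$, it provides a $T$ such that $\nabla f(x^t)\to0$ and $\min_{s\le t}\|\nabla f(x^s)\|^2=O(1/t)$ on every $L$-smooth $f$ with a minimizer.

**The cost of the guarantee.** Under (1.1), $G_t\to I/L_{\rm train}$ and $H_t\to0$. The convergence factor of the frozen method on a least-squares problem therefore tends to that of gradient descent as $T$ grows. Most experiments in [1] use no regularization, and the design of a schedule is left open there. We show that a decaying schedule gives a guarantee on unseen functions that retains the benefit of learning.

### 1.1. Existing works

Convergence of a learned method can be enforced by safeguarding [3], by limiting its deviation from a classical step [4], or by ending with safe scalar hyperparameters [5]. The guaranteed rate is then inherited from a classical method. Statistical and distributionally robust analyses control performance after a prescribed number of steps [6, 8], or the probability of convergence [7]. A recent extension of greedy learning to stochastic, constrained problems [2] proves linear convergence on the training set and notes that it has no guarantee on new problems.

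Optimal diagonal preconditioners can be computed from a known Hessian by semidefinite programming [9]. Multidimensional backtracking [10] and online scaling [11] compete with the best preconditioner by adapting to the function being minimized. Here the parameters come from the training problem of [1], and nothing is adapted at test time. To our knowledge, no earlier result shows that greedy training approaches the rate of the best preconditioner on unseen functions.

Several of our tools have established origins. Lemma 4.1 refines the Lyapunov argument of [1]. Lemma 4.4 is a regularized analogue of the monotonicity found by Akaike [12] and Forsythe [13] for exact line search. We use the Łojasiewicz inequality as in [14] and avoid saddle points as in [15]. Our rank and dimension arguments follow the analysis of low-rank semidefinite programming [16, 17]. The counterexample in Appendix A interpolates prescribed gradients, in the spirit of [18].

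### 1.2. Contributions and Outline

- We replace (1.1) by $\sum_t\min(\lambda_t,\mu_t)=\infty$ in the full setting of [1], give an explicit constant, and prove that this condition is necessary: Theorem 4.2.
- Under additional structure, we identify the limit of greedy training with geometrically decaying weights: Theorem 4.8.
- We deduce convergence on unseen functions, with any linear factor above the optimal one for a fixed preconditioner in the family: Theorem 4.9. Corollary 4.11 treats random Hessians.
- We bound the number of training problems needed for the parametrizations of [1], and prove a lower bound: Section 5.

## 2. Notation

Let $n=\dim\mathcal X$. We write $\mathcal F_L$ for the functions that have an $L$-Lipschitz gradient and a minimizer $x^*$, and put $f^*=f(x^*)$. Self-adjoint operators are ordered by $\preceq$ and $\prec$. For $M\succ0$, the class $\mathcal F_M$ consists of the $C^1$ functions with a minimizer that satisfy
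$$f(x+p)\le f(x)+\langle\nabla f(x),p\rangle+\tfrac12\langle Mp,p\rangle\qquad\text{for all }x,p.$$
These functions need not be convex, and $\mathcal F_L\subset\mathcal F_{LI}$. Each satisfies $\|\nabla f\|^2\le2\|M\|(f-f^*)$. If also $f-\frac12\langle M'\cdot,\cdot\rangle$ is convex, we write $f\in\mathcal F_{M,M'}$. "Null" and "almost every" refer to Lebesgue measure. In proofs, $C$ and $c$ are positive constants that may change between lines.

## 3. Greedy learning of preconditioned heavy-ball

We recall the framework of [1]. The training data are functions $f_k\in\mathcal F_{L_k}$ and points $x_k^0=x_k^{-1}$, for $k=1,\dots,N$. Fix $L_{\rm train}\ge\max_kL_k$ and put $\tau=1/L_{\rm train}$. Write $F(\mathbf x)=\frac1N\sum_kf_k(x_k)$ and $F^*=\min F$.

The operators $G_\theta$ and $H_\phi$ depend continuously on parameters in Hilbert spaces $\Theta$ and $\Phi$. Reference parameters satisfy $G_{\tilde\theta}=\tau I$ and $H_{\tilde\phi}=0$. The loss at iteration $t$ is
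$$g_t(\theta,\phi)=\frac1N\sum_{k=1}^Nf_k\big(x_k^t-G_\theta\nabla f_k(x_k^t)+H_\phi(x_k^t-x_k^{t-1})\big)+\frac{\lambda_t}2\|\theta-\tilde\theta\|^2+\frac{\mu_t}2\|\phi-\tilde\phi\|^2,$$
where $\lambda_t,\mu_t\ge0$. Once $(\theta_t,\phi_t)$ is chosen, the arguments of the $f_k$ become the iterates $x_k^{t+1}$.

**Definition 3.1** ([1]). The parameters are *BGD* (better than gradient descent) if $g_t(\theta_t,\phi_t)\le g_t(\tilde\theta,\tilde\phi)$ for all $t$.

On an unseen function $f$, the *learned algorithm with final training iteration $T$* starts from $x^{-1}=x^0$ and computes
$$x^{t+1}=x^t-G_{\theta_{\min(t,T)}}\nabla f(x^t)+H_{\phi_{\min(t,T)}}(x^t-x^{t-1}). \tag{3.1}$$

## 4. Convergence results

We first treat general training data and then turn to geometric schedules. Both parts use the following consequence of smoothness, which holds for BGD parameters:
$$F(\mathbf x^{t+1})+\frac{\lambda_t}2\|\theta_t-\tilde\theta\|^2+\frac{\mu_t}2\|\phi_t-\tilde\phi\|^2\le F(\mathbf x^t)-\frac\tau{2N}\sum_k\|\nabla f_k(x_k^t)\|^2. \tag{4.1}$$

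### 4.1. Convergence on test data with non-summable regularization

Fix $0<L<2L_{\rm train}$ and define
$$\sigma=1-\frac{\tau L}2\in(0,1),\qquad \varepsilon_t=\big(\|G_{\theta_t}/\tau-I\|^2+\|H_{\phi_t}\|^2\big)^{1/2}.$$

**Lemma 4.1 (Descent).** If $\varepsilon_T\le\sigma/5$, then for every $f\in\mathcal F_L$ and every $x^0$, the iterates (3.1) satisfy
$$\sum_{t=0}^\infty\|\nabla f(x^t)\|^2\le\frac4{\sigma\tau}\exp\Big(\frac8{\sigma^2}\sum_{t<T}\varepsilon_t^2\Big)\big(f(x^0)-f^*\big). \tag{4.2}$$

*Proof.* Put $v^t=\tau\nabla f(x^t)$, $p^t=x^t-x^{t-1}$, and
$$E_t=\|v^t\|^2+\|p^t\|^2,\qquad \Psi_t=\tau(f(x^t)-f^*)+\tfrac\sigma2\|p^t\|^2.$$
Let $\varepsilon=\varepsilon_{\min(t,T)}$. Then $p^{t+1}=-v^t+\xi$ with $\|\xi\|^2\le\varepsilon^2E_t$. Smoothness gives
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le\langle v^t,p^{t+1}\rangle+(1-\tfrac\sigma2)\|p^{t+1}\|^2-\tfrac\sigma2\|p^t\|^2\\&=-\tfrac\sigma2E_t-(1-\sigma)\langle v^t,\xi\rangle+(1-\tfrac\sigma2)\|\xi\|^2\le-(\tfrac\sigma2-\varepsilon-\varepsilon^2)E_t.\end{aligned}$$
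For $t\ge T$ this is at most $-\sigma E_t/4$. For $t<T$, use $\varepsilon+\varepsilon^2\le\sigma/4+2\varepsilon^2/\sigma$ and $E_t\le4\Psi_t/\sigma$ to obtain
$$\Psi_{t+1}\le(1+8\varepsilon_t^2/\sigma^2)\Psi_t-\sigma E_t/4.$$
Hence $\frac\sigma4\sum_tE_t\le\Psi_0\prod_{t<T}(1+8\varepsilon_t^2/\sigma^2)$, which implies (4.2). ∎

**Theorem 4.2 (The exact condition on the weights).** Let $0<L<2L_{\rm train}$.

1. If $\sum_t\min(\lambda_t,\mu_t)=\infty$, then for all training data and all BGD parameters there are infinitely many $T$ with $\varepsilon_T\le\sigma/5$. For each such $T$, the bound (4.2) holds on $\mathcal F_L$. In particular, $\nabla f(x^t)\to0$ and $\min_{s\le t}\|\nabla f(x^s)\|^2=o(1/t)$.
2. If $\sum_t\min(\lambda_t,\mu_t)<\infty$, then there are a training function on $\mathbb R$ and scalar BGD parameters for which no $T$ works. For every $T$, some $f\in\mathcal F_L$ and $x^0$ give $f'(x^t)=-1$ for all $t$.

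*Proof.* Summing (4.1) gives
$$\sum_t\min(\lambda_t,\mu_t)\big(\|\theta_t-\tilde\theta\|^2+\|\phi_t-\tilde\phi\|^2\big)\le2(F(\mathbf x^0)-F^*).$$
In part 1, a subsequence of the parameters therefore tends to $(\tilde\theta,\tilde\phi)$. By continuity $\liminf_t\varepsilon_t=0$, and Lemma 4.1 applies. The $o(1/t)$ bound follows by summing over $t/2\le s\le t$. Part 2 is proved in Appendix A. ∎

### 4.2. Convergence on training data with geometric regularization

By Theorem 4.2, summable weights require further assumptions. For $Q\succ0$ and self-adjoint $G_\theta$, define
$$\rho_Q(\theta)=\|I-Q^{1/2}G_\theta Q^{1/2}\|.$$
This is the convergence factor of $x\mapsto x-G_\theta\nabla f(x)$ on a quadratic with Hessian $Q$.

**Assumption 1.**

- (a) Only $G$ is learned, so $H=0$. The space $\Theta$ has finite dimension $d$, the map $\theta\mapsto G_\theta$ is linear, and each $G_\theta$ is self-adjoint.
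- (b) Each $f_k$ is convex and real analytic, and $Q_k=\nabla^2f_k(x_k^*)$ satisfies $0\prec Q_k\prec L_{\rm train}I$.
- (c) The parameter $\theta_t$ minimizes $g_t$ with $\lambda_t=\lambda r^{2t}$, where $\lambda>0$ and
$$r_*:=\inf_\theta\max_k\rho_{Q_k}(\theta)<r<1.$$

The choice $\theta=\tilde\theta$ shows that $r_*<1$. Optimizing the scale of $\theta$ gives $r_*=(\kappa_*-1)/(\kappa_*+1)$, where
$$\kappa_*=\inf_{G_\theta\succ0}\frac{\max_k\lambda_{\max}(G_\theta Q_k)}{\min_k\lambda_{\min}(G_\theta Q_k)}$$
is the optimal condition number for the family. Our candidate for the limit of training is
$$\hat\theta=\arg\min\big\{\|\theta-\tilde\theta\|:\ \rho_{Q_k}(\theta)\le r\text{ for all }k\big\}. \tag{4.3}$$
It is unique because the constraint set is nonempty, closed and convex.

Write $u=\theta-\tilde\theta$, and let $R(u)$ be the block-diagonal operator on $\mathcal X^N$ with blocks
$$R_k(u)=r^{-1}\big(I-Q_k^{1/2}G_{\tilde\theta+u}Q_k^{1/2}\big).$$
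It is self-adjoint and affine in $u$, and the constraint in (4.3) reads $\|R(u)\|\le1$. With $\gamma=\sqrt{\lambda N}/r$, define rescaled errors $z^t\in\mathcal X^N$ by
$$x_k^t=x_k^*+\gamma r^tQ_k^{-1/2}z_k^t.$$

**Lemma 4.3 (Rescaled training).** Under Assumption 1, the sequence $(z^t)$ is bounded. There are real analytic maps $U,S$ on $\mathcal X^N\times\mathbb R$, independent of the initial points, such that
$$u_t=U(z^t,r^t),\qquad z^{t+1}=S(z^t,r^t).$$
Their restrictions to $s=0$ are
$$U_0(z)=\arg\min_u\big\{\|R(u)z\|^2+\|u\|^2\big\},\qquad S_0(z)=R(U_0(z))z.$$
For each $s$, we have $S(z,s)=R(0)z+O(\|z\|^2)$ as $z\to0$, and $R(0)$ is invertible.

*Proof.* Each $f_k$ is convex with a unique minimizer, so its sublevel sets are bounded. By (4.1), the training iterates are bounded and their gradients tend to zero. Thus $x_k^t\to x_k^*$.

Choose $\theta^\circ$ and $r_1$ with $\max_k\rho_{Q_k}(\theta^\circ)<r_1<r$. Near $x_k^*$, Taylor expansion gives
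$$f_k(x-G_{\theta^\circ}\nabla f_k(x))-f_k^*\le r_1^2(f_k(x)-f_k^*).$$
Comparing $\theta_t$ with $\theta^\circ$ in $g_t$ gives, for large $t$,
$$F(\mathbf x^{t+1})-F^*\le r_1^2(F(\mathbf x^t)-F^*)+\tfrac\lambda2r^{2t}\|\theta^\circ-\tilde\theta\|^2.$$
Hence $F(\mathbf x^t)-F^*=O(r^{2t})$. Since $Q_k\succ0$, the sequence $(z^t)$ is bounded.

Next define
$$h_k(w,s)=\frac2{(\gamma s)^2}\big(f_k(x_k^*+\gamma sQ_k^{-1/2}w)-f_k^*\big).$$
The bracket is analytic and vanishes to second order at $s=0$. Thus $h_k$ extends analytically, with $h_k(w,0)=\|w\|^2$, and is convex in $w$. At $s=r^t$ and $z=z^t$, the parameter $\tilde\theta+u$ produces the next rescaled error
$$z_k^+=r^{-1}\big(z_k-\tfrac12Q_k^{1/2}G_{\tilde\theta+u}Q_k^{1/2}\nabla_wh_k(z_k,s)\big).$$
The corresponding loss is
$$g_t=F^*+\frac{\lambda s^2}2\Big[\sum_kh_k(z_k^+,rs)+\|u\|^2\Big].$$
The expression in square brackets is analytic in $(u,z,s)$. Its Hessian in $u$ is at least $2I$, because $z^+$ is affine in $u$. By the implicit function theorem, its unique minimizer $U(z,s)$ is analytic. Let $S(z,s)$ be the corresponding $z^+$.

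Setting $s=0$ gives the formulas for $U_0$ and $S_0$. The expansion of $S$ follows from $U(0,s)=0$ and $\nabla_wh_k(w,s)=2w+O(\|w\|^2)$. Finally, $R_k(0)=(I-\tau Q_k)/r\succ0$. ∎

The analysis rests on a dual function for (4.3) and a residual:
$$V(z)=\min_u\big\{\|R(u)z\|^2-\|z\|^2+\|u\|^2\big\},$$
$$e(z)=\big(\|S_0(S_0(z))-z\|^2+\|U_0(S_0(z))-U_0(z)\|^2\big)^{1/2}.$$
The function $V$ is analytic. Inserting $u=\hat\theta-\tilde\theta$ gives
$$V(z)\le\|\hat\theta-\tilde\theta\|^2\qquad\text{for all }z. \tag{4.4}$$
The next lemma shows that the limiting greedy step performs ascent on $V$.

**Lemma 4.4 (Dual ascent).** For every $z$,
$$V(S_0(z))-V(z)=e(z)^2,\qquad \nabla V(z)=2\big(R(U_0(z))^2-I\big)z.$$
On each bounded set, $\|\nabla V(z)\|\le Ce(z)$.

*Proof.* Put $u=U_0(z)$, $z'=R(u)z$, $u'=U_0(z')$ and $z''=R(u')z'$. The optimality condition for $u$, in the direction $u'-u$, is
$$\langle(R(u')-R(u))z,z'\rangle+\langle u'-u,u\rangle=0.$$
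Since $R(u')$ is self-adjoint, this becomes
$$\langle z,z''\rangle+\langle u,u'\rangle=\|z'\|^2+\|u\|^2.$$
Therefore
$$\begin{aligned}V(z')-V(z)&=\|z''\|^2+\|z\|^2+\|u'\|^2+\|u\|^2-2(\|z'\|^2+\|u\|^2)\\&=\|z''-z\|^2+\|u'-u\|^2.\end{aligned}$$
The gradient formula holds because the derivative in $u$ vanishes at the minimizer. It can be rewritten as
$$\nabla V(z)=2(z''-z)+2(R(u)-R(u'))z',$$
which gives the last claim. ∎

**Lemma 4.5 (Convergence of parameters).** Under Assumption 1, for all initial points, $z^{2t}\to\bar z$ and $\theta_t\to\bar\theta=\tilde\theta+U_0(\bar z)$ for some $\bar z$. With $\bar R=R(U_0(\bar z))$,
$$e(\bar z)=0,\qquad\bar R^2\bar z=\bar z,\qquad\|\bar\theta-\tilde\theta\|\le\|\hat\theta-\tilde\theta\|.$$

*Proof.* Put $e_t=e(z^t)$. Lemma 4.3 gives $z^{t+1}=S_0(z^t)+O(r^t)$ and $u_t=U_0(z^t)+O(r^t)$. By Lemma 4.4 and local Lipschitz continuity, there is a $C_0$ such that
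$$V(z^{t+1})\ge V(z^t)+e_t^2-C_0r^t,\qquad\|z^{t+2}-z^t\|+\|u_{t+1}-u_t\|\le2e_t+C_0r^t. \tag{4.5}$$
The bounded sequence $V(z^t)-C_0r^t/(1-r)$ is therefore nondecreasing. Call its limit $V_\infty$, and set
$$b_t=V_\infty-V(z^t)+\frac{C_0r^t}{1-r}\ge0.$$
Then $b_t-b_{t+1}\ge e_t^2$.

We apply the Łojasiewicz gradient inequality [14] to the analytic function $V$ on a closed ball containing $(z^t)$. By compactness, there is $\beta\in[\frac12,1)$ such that $|V(z)-V_\infty|^\beta\le C\|\nabla V(z)\|$ on this ball whenever $|V(z)-V_\infty|$ is small enough. Thus $b_t^\beta\le C(e_t+r^{\beta t})$ for large $t$. Concavity gives
$$b_t^{1-\beta}-b_{t+1}^{1-\beta}\ge\frac{c\,e_t^2}{e_t+r^{\beta t}}\ge c\,(e_t-r^{\beta t}).$$
This also holds if $b_t=0$, since then $b_{t+1}=e_t=0$. Summing shows that $\sum_te_t<\infty$.

By (4.5), both $(z^{2t})$ and $(u_t)$ converge. By continuity $e(\bar z)=0$, which implies $\bar R^2\bar z=\bar z$. Hence $\|\bar R\bar z\|=\|\bar z\|$ and $V(\bar z)=\|\bar\theta-\tilde\theta\|^2$. Now apply (4.4). ∎

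To conclude that $\bar\theta=\hat\theta$, it remains to show that $\bar\theta$ satisfies the constraints in (4.3). We need the following lemma, proved in Appendix A.

**Lemma 4.6.** Let $C^1$ maps $P_t:\mathbb R^p\to\mathbb R^p$ converge to $P$ locally uniformly, together with their derivatives. Suppose that preimages of null sets under each $P_t$ are null. Then, for almost every $w^0$, the orbit $w^{t+1}=P_t(w^t)$ does not converge to a point at which $DP$ has spectral radius greater than one.

We also need enough training data. Define
$$\mathcal N=\big\{Q\succ0:\ \dim\ker(Q^{-1}-G_\theta)\ge\sqrt{2d}\text{ for some }\theta\big\}.$$
This is a null set of self-adjoint operators. Indeed, for $j\le n$, those with a kernel of dimension at least $j$ form a semialgebraic set of codimension $j(j+1)/2$. This exceeds $d$ when $j\ge\sqrt{2d}$. Adding the subspace $\{G_\theta\}$ leaves positive codimension, and inversion is a diffeomorphism of the positive definite cone.

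**Definition 4.7.** Let $m_k$ be the number of indices $l$ with $Q_l=Q_k$. The training set is *rich* if, for each $k$, one of the following holds:

- (R1) $m_k\ge\min(d+1,n)$.
- (R2) $m_k\ge\sqrt{8d}$ and $Q_k\notin\mathcal N$.
- (R3) $Q_k$ and all the $G_\theta$ have a common orthonormal eigenbasis.

For least-squares problems with a common Hessian, $m_k=N$. Any training set becomes rich if each function is listed with $d+1$ initial points.

**Theorem 4.8 (The limit of greedy training).** Let Assumption 1 hold. For almost every $(x_1^0,\dots,x_N^0)$:

1. At most $d$ of the $nN$ eigenvalues of the operators $I-G_{\bar\theta}Q_k$, counted with multiplicity, lie outside $[-r,r]$.
2. If the training set is rich, then $\theta_t\to\hat\theta$.

*Proof.* **Step 1: the Hessian of $V$ at the limit.** Let $\bar z$ be any point with $e(\bar z)=0$, and put $P=S_0\circ S_0$. Then $P(\bar z)=\bar z$ and $\nabla V(\bar z)=0$. Write $K=\nabla^2V(\bar z)$, $J=DP(\bar z)$ and $q(\xi)=\langle K\xi,\xi\rangle$.

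By Lemma 4.4, $V(P(z))-V(z)\ge c\|\nabla V(z)\|^2$ near $\bar z$. Expanding to second order gives
$$q(J\xi)-q(\xi)\ge2c\|K\xi\|^2\qquad\text{for all }\xi.$$
Suppose that $K$ has a positive eigenvalue, and let $\nu$ be the smallest one. Then $\|K\xi\|^2\ge\nu q(\xi)$, so $q(J^j\xi)\ge(1+2c\nu)^jq(\xi)$. Taking $q(\xi)>0$ shows that $J$ has spectral radius greater than one.

Apply Lemma 4.6 to $P_t=S(S(\cdot,r^{2t}),r^{2t+1})$. These maps converge to $P$ in the required sense. Each is analytic and has the invertible derivative $R(0)^2$ at the origin. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. Since $\mathbf x^0\mapsto z^0$ is an affine bijection, the limit in Lemma 4.5 satisfies $K\preceq0$ for almost every $\mathbf x^0$. Fix such initial points.

**Step 2: counting eigenvalues.** If $DU_0(\bar z)\xi=0$, differentiating the gradient formula of Lemma 4.4 gives $K\xi=2(\bar R^2-I)\xi$. Hence
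$$\|\bar R\xi\|\le\|\xi\|\qquad\text{for all }\xi\in\ker DU_0(\bar z). \tag{4.6}$$
This kernel has codimension at most $d$. By (4.6), it intersects trivially the span of the eigenvectors of $\bar R$ whose eigenvalues lie outside $[-1,1]$. That span therefore has dimension at most $d$. Since $r\bar R_k$ is similar to $I-G_{\bar\theta}Q_k$, part 1 follows.

**Step 3: rich training sets.** Suppose that $\bar R_kv=av$ with $v\ne0$ and $|a|>1$. We show that (R1), (R2) and (R3) all fail for $k$. The eigenvalue $a$ occurs in $m_k$ blocks, so $m_k\le d$.

Let $\Lambda=\{l:Q_l=Q_k\}$. We claim that the vectors $\bar z_l$, $l\in\Lambda$, are linearly independent. Otherwise $\sum_{l\in\Lambda}\alpha_l\bar z_l=0$ for some $\alpha\ne0$. Put $\xi_l=\alpha_lv$ for $l\in\Lambda$, and $\xi_l=0$ elsewhere. Then
$$\langle R(u)\bar z,R(u)\xi\rangle=0\qquad\text{for every }u. \tag{4.7}$$
It follows that $U_0(\bar z+\epsilon\xi)$ is even in $\epsilon$, so $DU_0(\bar z)\xi=0$. As $\bar R\xi=a\xi$, this contradicts (4.6) and proves the claim.

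These $m_k$ independent vectors lie in $\ker(\bar R_k^2-I)$, which does not contain $v$. Hence $m_k<n$, and (R1) fails.

Moreover, one of the two spaces $\ker(\bar R_k\mp I)$ has dimension at least $m_k/2$. We have
$$\bar R_k\mp I=\frac{1\mp r}r\,Q_k^{1/2}\big(Q_k^{-1}-G_{\bar\theta/(1\mp r)}\big)Q_k^{1/2}.$$
Thus $m_k\ge\sqrt{8d}$ forces $Q_k\in\mathcal N$, and (R2) fails.

If (R3) held, we could choose $v$ in the common eigenbasis. It is orthogonal to $\bar z_k$, because $\bar R_k^2\bar z_k=\bar z_k$ and $a^2\ne1$. The vector $\xi$ equal to $v$ in block $k$ and zero elsewhere would then satisfy (4.7), giving the same contradiction.

For a rich training set we conclude that $\|\bar R\|\le1$. Thus $\bar\theta$ is feasible in (4.3), and Lemma 4.5 and uniqueness give $\bar\theta=\hat\theta$. ∎

### 4.3. Rates on test data

We can now state the main result. Put $\hat G=G_{\hat\theta}$ and $\mathcal Q=\operatorname{conv}\{Q_1,\dots,Q_N\}$. The constraints in (4.3) imply $\hat G\succ0$ and
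$$(1-r)\hat G^{-1}\preceq M\preceq(1+r)\hat G^{-1}\qquad\text{for all }M\in\mathcal Q. \tag{4.8}$$

**Theorem 4.9 (Convergence on test data).** Let Assumption 1 hold and let the training set be rich. For almost every choice of training initial points, the learned algorithm (3.1) has the following properties.

1. Let $0\prec M\prec2\hat G^{-1}$, which allows every $M\in\mathcal Q$. There are $T_0$ and $C$ such that, for all $T\ge T_0$, all $f\in\mathcal F_M$ and all $x^0$,
$$\sum_{t=0}^\infty\|\nabla f(x^t)\|^2\le C\,(f(x^0)-f^*).$$
2. Let $r<\varrho<1$. There are $T_0$ and $C$ such that, for all $T\ge T_0$, all $M,M'\in\mathcal Q$, all $f\in\mathcal F_{M,M'}$ and all $x^0$,
$$\|x^t-x^*\|\le C\varrho^{\,t}\|x^0-x^*\|\qquad\text{for all }t\ge0. \tag{4.9}$$
3. Let $L<2L_{\rm train}$, and change only the last weight, to $\lambda_T=\lambda$. For all large $T$, the bound (4.2) holds on the whole of $\mathcal F_L$. The bound (4.9) still holds for $t\le T$, with the same $C$.

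*Proof.* By Theorem 4.8, $G_{\theta_t}\to\hat G$. If $T_0$ is large and $T\ge T_0$, every operator used from iteration $T_0$ onwards is therefore as close to $\hat G$ as we wish.

For part 1, a step with operator $G$ satisfies
$$f(x^{t+1})\le f(x^t)-\big\langle(G-\tfrac12GMG)\nabla f(x^t),\nabla f(x^t)\big\rangle.$$
Since $\hat G-\frac12\hat GM\hat G\succ0$, each step with $t\ge T_0$ decreases $f$ by at least $c\|\nabla f(x^t)\|^2$. The inequality $\|\nabla f\|^2\le2\|M\|(f-f^*)$ shows that each earlier step multiplies $f-f^*$ by at most a fixed constant. It also bounds the first $T_0$ squared gradient norms. Summing proves part 1.

For part 2, put $w=\hat G^{-1/2}x$ and $\tilde f(w)=f(\hat G^{1/2}w)$. By (4.8), $\tilde f$ is $(1-r)$-strongly convex and $(1+r)$-smooth. A unit gradient step on such a function multiplies the distance to the minimizer by at most $r$ [19, Theorem 2.1.15]. A step with operator $G$ reads
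$$w^{t+1}=w^t-\hat G^{-1/2}G\hat G^{-1/2}\nabla\tilde f(w^t),$$
so
$$\|w^{t+1}-w^*\|\le\big(r+2\|\hat G^{-1/2}G\hat G^{-1/2}-I\|\big)\|w^t-w^*\|.$$
The factor is independent of $f$ and is at most $\varrho$ for $t\ge T_0$. This proves (4.9).

For part 3, the parameters $\theta_0,\dots,\theta_{T-1}$ are unchanged, and so are $x^0,\dots,x^T$. By (4.1), the new last parameter satisfies
$$\lambda\|\theta_T-\tilde\theta\|^2\le2(F(\mathbf x^T)-F^*)\to0.$$
Hence $\varepsilon_T\le\sigma/5$ for large $T$, and Lemma 4.1 applies. ∎

**Remark 4.10 (Comparison and optimality).** Let $r_{\rm GD}=\max_k\|I-\tau Q_k\|$. If $r\ge r_{\rm GD}$, then $\hat G=\tau I$, and part 1 with $M=LI$ recovers the range $L<2L_{\rm train}$ of [1]. Under (1.1), the worst convergence factor of the frozen iteration on the Hessians $Q_k$ tends to $r_{\rm GD}$. Part 2 reaches every factor above $r_*$, and by definition no fixed $G_\theta$ has a factor below $r_*$.

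The restriction $t\le T$ in part 3 reflects a real obstruction. If the iteration with a fixed self-adjoint $G$ converges on $\frac L2\|x\|^2$ from every point, then $G\prec(2/L)I$. Its factor on a Hessian $Q$ is then at least $1-2\lambda_{\min}(Q)/L$.

Part 1 of Theorem 4.8 also gives a guarantee when no Hessian is repeated.

**Corollary 4.11 (Random Hessians).** Let $f_1,\dots,f_N$, with $N\ge d$, be i.i.d. quadratics whose Hessians have law $\mathbb P$. Suppose that $0\prec Q\prec L_{\rm train}I$ and $\rho_Q(\theta^\circ)<r<1$ almost surely, for a fixed $\theta^\circ$. Let the initial points have a joint density given the functions, and train as in Assumption 1. With probability at least $1-\delta$,
$$\mathbb P\{Q:\rho_Q(\bar\theta)>r\}\le\frac{2d+4d\log(32\mathrm e\,n^2N/d)+4\log(4/\delta)}N.$$
For $r<\varrho<1$ and all large $T$, the learned algorithm satisfies $\|x^t-x^*\|=O(\varrho^t)$ on every quadratic with $0\prec Q\prec L_{\rm train}I$ and $\rho_Q(\bar\theta)\le r$.

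*Proof.* Let $B_\theta=\{Q:\rho_Q(\theta)>r\}$. By Theorem 4.8, the empirical measure $\mathbb P_N$ almost surely satisfies $\mathbb P_N(B_{\bar\theta})\le d/N$.

Membership of $Q$ in $B_\theta$ is determined by the signs of the coefficients of the characteristic polynomials of $rI\pm(I-Q^{1/2}G_\theta Q^{1/2})$. These are $2n$ polynomials in $\theta$ of degree at most $n$. Any $m\ge d$ polynomials of degree at most $n$ in $d$ variables have at most $(8\mathrm e\,nm/d)^d$ sign patterns [20]. The sets $B_\theta$ therefore cut out at most $\Pi=(32\mathrm e\,n^2N/d)^d$ subsets of any $2N$ Hessians.

Put $\eta=(\log\Pi+\log(4/\delta))/N$. The relative deviation inequality [21, Theorem 5.1] states that, with probability at least $1-\delta$,
$$\mathbb P(B_\theta)\le\mathbb P_N(B_\theta)+2\sqrt{\eta\,\mathbb P(B_\theta)}\qquad\text{for all }\theta.$$
Thus $\mathbb P(B_{\bar\theta})\le2d/N+4\eta$.

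Finally, a step with parameter $\theta$ multiplies $\|Q^{1/2}(x-x^*)\|$ by at most
$$\rho_Q(\theta)\le\rho_Q(\bar\theta)+L_{\rm train}\|G_\theta-G_{\bar\theta}\|.$$
The last claim follows because $\theta_t\to\bar\theta$. ∎

## 5. Linear parametrizations

Table 1 applies Definition 4.7 to the self-adjoint versions of the four parametrizations in [1].

**Table 1.** Number of training problems with a common Hessian $Q$ that suffices for Theorem 4.9.

| Parametrization | $d$ | Every $Q$ | Almost every $Q$ |
|---|---|---|---|
| Scalar | $1$ | $1$ | $1$ |
| Pointwise | $n$ | $n$ | $\lceil\sqrt{8n}\rceil$ |
| Convolution with a centrally symmetric $w\times w$ kernel, $w$ odd | $(w^2+1)/2$ | $(w^2+3)/2$ | $2w+1$ |
| Full self-adjoint operator | $n(n+1)/2$ | $n$ | $n$ |

For example, 14 problems suffice for $5\times5$ kernels, whatever the image size. If $Q$ and the $G_\theta$ are periodic convolutions, one problem suffices by (R3).

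For quadratics, the learned parameters depend only on the Hessians and the initial errors. Suppose that $A$ is injective, the regularizer is quadratic, $x_k^0=0$, and the observations have a joint density. Then the initial errors also have a density, so the exceptional set in Theorem 4.9 has probability zero.

The test functions need not be quadratic or analytic. Let $A$ be injective, and let $\mathcal S$ be the Huber total variation used in [1], with weight $\alpha$, smoothing parameter $\epsilon$ and difference operator $B$. For every $y$, the objective $\frac12\|Ax-y\|^2+\mathcal S(x)$ lies in $\mathcal F_{M,M'}$, where
$$M'=A^*A,\qquad M=A^*A+(\alpha/\epsilon)B^*B.$$
Training on $d+1$ quadratics with each of these two Hessians therefore gives (4.9) for all observations.

The next result shows that the term $n$ in (R1) cannot be lowered. It also shows that (R2) is asymptotically sharp up to a factor of two.

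**Proposition 5.1.** Let $\Theta$ be the space of all self-adjoint operators with the Frobenius norm, and let $G_\theta=\theta$, so that $n>\sqrt{2d}-1$. Let Assumption 1 hold with a common Hessian $Q$ in the open set where $\tau\|Q\|<1-r$. If $N<n$, then
$$\rho_Q(\theta_t)\ge1-\tau\|Q\|>r$$
for all $t$ and all initial points, although $r_*=0$.

*Proof.* Choose $w\ne0$ orthogonal to all $\nabla f_k(x_k^t)$. Adding a multiple of $\langle w,\cdot\rangle w$ to $\theta_t$ changes only the penalty in $g_t$. Optimality therefore gives $\langle(\theta_t-\tau I)w,w\rangle=0$. For $v=Q^{-1/2}w$,
$$\langle(I-Q^{1/2}\theta_tQ^{1/2})v,v\rangle=\|v\|^2-\tau\|w\|^2\ge(1-\tau\|Q\|)\|v\|^2.$$
This proves the lower bound. The choice $\theta=Q^{-1}$ shows that $r_*=0$. ∎

## 6. Conclusions

For general training data and BGD parameters, the guarantee of [1] holds exactly when $\sum_t\min(\lambda_t,\mu_t)$ diverges. Under Assumption 1, the decay rate of a geometric schedule sets a target convergence factor, and greedy training finds the parameter closest to gradient descent that meets it. This factor carries over to unseen functions at all later iterations, and the number of training problems needed does not grow with the horizon.

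The geometric result has stronger hypotheses than Theorem 4.2. It requires exact training steps, self-adjoint preconditioners and a choice of $r>r_*$, and it gives no explicit bound on $T_0$. We have not proved a corresponding result for learned momentum, where the symmetry used in Lemma 4.4 is absent.

## Appendix A. Proofs for Section 4

*Proof of Theorem 4.2, part 2.* Take $G_\theta=\tau\theta$ and $H_\phi=\phi$. After dividing the objectives and weights by $L_{\rm train}$, we may assume $\tau=1$. Fix $D\ge\max(2,16/L)$ and put $q=1-1/D\ge\frac12$.

Call $t$ a *gradient index* if $t=0$ or $\lambda_t\le\mu_t$, and a *momentum index* otherwise. Set $w_t=\lambda_t$ in the first case and $w_t=\mu_t$ in the second, so that $\sum_tw_t<\infty$. Define $a_t>0$ by
$$a_t^2=q^{2t}+D\sum_{s\ge0}w_sq^{2|t-s|}.$$
Then $\sum_ta_t^2<\infty$, $a_t^2>Dw_t$ and $q\le a_{t+1}/a_t\le1/q$.

**The training function.** Let $y_0=0$ and $y_{t+1}=y_t+Da_t$. Set $f_1'(y_t)=-a_t$ and interpolate linearly. If $\sup_ty_t$ is finite, set $f_1'=0$ from that point onwards. All slopes of $f_1'$ have modulus at most one, and the total decrease of $f_1$ on $[0,\infty)$ is at most $2D\sum_ta_t^2$.

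For $W>0$, put $f_1'(x)=-a_0-x$ on $[-W,0]$ and $f_1'(x)=x+2W-a_0$ for $x\le-W$. Then $f_1(-W)-f_1(0)=a_0W-W^2/2$, and $f_1(x)\to\infty$ as $x\to-\infty$. For large $W$, the function $f_1$ thus has a minimizer and lies in $\mathcal F_1$.

**The parameters.** Take $(\theta_t,\phi_t)=(D,0)$ at gradient indices and $(\theta_t,\phi_t)=(1,qa_t/a_{t-1})$ at momentum indices. In the second case $q^2\le\phi_t\le1$. Starting from $0$, the training iterates are the points $y_t$. The penalty is at most $w_t(D-1)^2/2$, whereas the gain over gradient descent is
$$f_1(y_t+a_t)-f_1(y_{t+1})\ge\tfrac12(D-1)a_t^2>\tfrac12w_t(D-1)^2.$$
The parameters are therefore BGD, with strict inequality.

**The test function.** Fix $T$, and generate $(x^t)$ from $x^0=0$ by (3.1) with every gradient replaced by $-1$. Each step has length at least $D/2$. Indeed, the parameters of a gradient index give length $D$. Those of a momentum index give, by induction, length at least $1+q^2D/2\ge D/2$.

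The function $b(x)=-x\max(1-L|x|/4,0)^2$ is $L$-smooth, is supported in $[-4/L,4/L]$, and has $b'(0)=-1$. Since $D/2\ge8/L$, the supports of its translates by the $x^t$ have disjoint interiors. Thus $f=\sum_tb(\cdot-x^t)$ lies in $\mathcal F_L$ and satisfies $f'(x^t)=-1$ for all $t$. The sequence $(x^t)$ is therefore the trajectory of (3.1) on $f$. ∎

*Proof of Lemma 4.6.* Let $Z$ be the set of points where $DP$ has spectral radius greater than one. Fix $\bar w\in Z$ and put $J=DP(\bar w)$. Split $\mathbb R^p=E_1\oplus E_2$ into $J$-invariant subspaces, where $E_1\ne\{0\}$ corresponds to the eigenvalues of modulus greater than one. For some $\eta>0$, there are norms on these subspaces with
$$\|Jv_1\|\ge(1+5\eta)\|v_1\|,\qquad\|Jv_2\|\le(1+\eta)\|v_2\|.$$
Equip $\mathbb R^p$ with their maximum. Choose a closed ball $B$ around $\bar w$ and an index $t_0$ such that $P_t-J$ is $\eta$-Lipschitz on $B$ for $t\ge t_0$.

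For $j\ge t_0$, let $W_j$ be the closed set of points whose orbit, started at time $j$, stays in $B$. Suppose that two such orbits differ at some time by $(v_1,v_2)$ with $\|v_2\|\le\|v_1\|$. Their next difference satisfies
$$\|v_1^+\|\ge(1+4\eta)\|v_1\|,\qquad\|v_2^+\|\le(1+2\eta)\|v_1\|\le\|v_1^+\|.$$
Iterating and using the boundedness of $B$ gives $v_1=0$. Hence $W_j$ meets each translate of $E_1$ in at most one point, and it is null by Fubini's theorem.

The interiors of countably many such balls cover $Z$. An orbit that converges to a point of $Z$ satisfies $w^j\in W_j$ for one of these balls and some $j$. Its starting point therefore lies in a countable union of sets $(P_{j-1}\circ\cdots\circ P_0)^{-1}(W_j)$, each of which is null. ∎
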